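# A Sharp Threshold for In-Context Completion of Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model pretrained on ordinary demand data cannot read a stockout. In-context generative posterior sampling (ICGPS) gets around this by drawing each censored demand from the model's own upper tail and treating the draw as data. The result is not a posterior sample. For the censored newsvendor with features, we find the worst-case limit of this method and of every other black-box use of such a model. The limit depends on a ratio $\kappa$ between the information that imputation injects and the information that sales reveal. For weak signals, $\kappa=1$ means that half of the information is missing. If $\kappa<1$, ICGPS has regret $\widetilde O(\sqrt{dT})$ for every Bayesian model of dimension $d$ with bounded likelihood ratios, without convexity, initialization or forced exploration. If $\kappa$ may exceed $1$ by any fixed amount, the best regret that can be guaranteed with $e^{cd}$ model queries jumps to $\Theta(d^{1/3}T^{2/3})$. This happens even though the model is exactly Bayesian for the true prior and regret $O(\sqrt{dT})$ is statistically attainable.

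## 1 Introduction

A retailer who runs out of stock learns only that demand exceeded the order. A sequence model pretrained on complete observations has no token for this event. Mukherjee, Pham, Pibernik and Xu (2026) propose to bridge the gap by generation. Their ICGPS policy draws each hidden demand from the model's predictive law, conditioned to exceed the order. It then continues the sequence into the future and orders the critical fractile of what it generated.

Their guarantee depends on the mismatch between these completions and the true posterior. To control it, they require the maximal order to be placed with a fixed probability in every period. That alone costs linear regret whenever the maximal order is suboptimal. Their implementation also trains an output head on censored histories.

This leaves a basic question. *Can a model that predicts uncensored demand perfectly be made, at inference time, to decide well from censored sales?* For such a model the mismatch does not vanish, because its own guesses return to it as evidence. We show that the answer changes abruptly at one value of a missing-information ratio.

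### 1.1 Contributions

*Guarantee.* If the ratio $\kappa$ is below $1$, plain tail conditioning has near-optimal regret (Theorem 1). The bound holds for each task, needs no importance weights, and imposes no geometry on the model class. It becomes logarithmic in $T$ when the demand density is bounded below.

*Impossibility.* For every $\kappa_0>1$, no policy with a subexponential number of queries can guarantee regret below order $d^{1/3}T^{2/3}$ on the models with $\kappa\le\kappa_0$ (Theorem 2). Prompts may be adaptive, fabricated and arbitrarily long. The result therefore covers particle filters, Gibbs samplers, EM, and training a second network on simulations from the first.

*Resulting rates.* With two standard baselines, the theorems give the following optimal worst-case regrets for polynomially many queries.

| Prompts that the model accepts | $\kappa_0<1$ | $\kappa_0>1$ |
|---|---|---|
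| Complete demands only | $\widetilde\Theta(\sqrt{dT})$ | $\Theta(d^{1/3}T^{2/3})$ |
| Censored histories | $\Theta(\sqrt{dT})$ | $\Theta(\sqrt{dT})$ |

### 1.2 Related Work

*Posterior sampling via generation.* Cai et al. (2024) and Zhang et al. (2025) implement Thompson sampling by generating missing outcomes. Their feedback can be placed directly in a prompt. Mukherjee et al. (2026) bring the idea to censored feedback and allow the model to see the entire censored history. We study their sampler when the model sees only the completed prefix, as an off-the-shelf model does.

*Sequential imputation and constrained decoding.* Fong and Lehmann (2022) point out that this sampler has the wrong law. They correct it by sequential Monte Carlo, following Kong, Liu and Wong (1994). Pachet and Roy (2026) prove hardness of exact conditioning for general autoregressive models. Our lower bound concerns exchangeable models and typical data, and it bounds decision quality itself.

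*Missing information.* The fraction of missing information governs the local speed of EM (Dempster, Laird and Rubin, 1977). The value $1/2$ already appears in the condition for root-$n$ convergence of Titterington's (1984) recursive EM. That condition is local, concerns one algorithm, and can be removed by other step sizes and averaging (Cappé and Moulines, 2009). Our guarantee is global and nonasymptotic, and no query-efficient method can move its threshold. For algorithms based on statistical queries, by contrast, Fotakis et al. (2021) give a reduction from coarse labels that needs only a positive amount of preserved information.

*Learning the censored newsvendor.* Chen et al. (2025) analyze Thompson sampling with exact parametric posteriors. Without features, gradient methods attain regret $O(\sqrt T)$ with no demand model at all (Huh and Rusmevichientong, 2009). We include features so that the pretrained model matters even in the worst case.

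*Proof techniques.* The upper bound combines the exponential inequality for posteriors of Zhang (2006) with a windowed form of the be-the-leader argument (Kalai and Vempala, 2005). The idea of hiding a good hypothesis from an oracle has a precedent in Hazan and Koren (2016).

## 2 Background

### 2.1 Inventory control with censored demand

**Interaction and censoring.** Features $Z_1,\dots,Z_T$ are i.i.d. A *task* $f$ specifies a demand law $f(\cdot\mid z)$ on $[0,B]$ for each feature. In period $t$ the policy sees $Z_t$ and orders $X_t\in[0,B]$. Demand $D_t\sim f(\cdot\mid Z_t)$ is then drawn independently of the past. The policy observes $\min\{D_t,X_t\}$ and $C_t=\mathbf 1\{D_t\le X_t\}$.

**Regret.** The loss is $\ell(x,y)=h(x-y)_++b(y-x)_+$, with $h,b>0$. Put $\gamma=b/(h+b)$. An optimal order is the left $\gamma$-quantile $x_f(z)$ of $f(\cdot\mid z)$, and

$$
\mathrm{Reg}_T(f)=\mathbb E\sum_{t=1}^T\big[\ell(X_t,D_t)-\ell(x_f(Z_t),D_t)\big].
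$$

Tasks belong to a family $\mathcal F$ with prior $\xi$. The Bayesian regret is $\int\mathrm{Reg}_T\,d\xi$. A known *floor* $\underline x(z)$ satisfies $\underline x(z)\le x_f(z)$ for all $f\in\mathcal F$.

We identify tasks with jointly measurable densities on a common support. Divergences between tasks are averaged over the feature unless a feature has been fixed. We write $F$ for the CDF of $f$ and $\bar F=1-F$, and similarly for other laws.

### 2.2 Pretrained models and queries

A *prompt* $w$ is a finite list of feature–demand pairs $(z,y)$. It defines the posterior

$$
d\xi_w(g)\propto\prod_{(z,y)\in w}g(y\mid z)\,d\xi(g).
$$

For a probability measure $\mu$ on $\mathcal F$, write $q_\mu=\int g\,d\mu(g)$. A perfectly pretrained model predicts $q_{\xi_w}$ on prompt $w$.

A *query* $(w,z,x)$ returns a draw from $q_{\xi_w}(\cdot\mid z)$ conditioned to exceed $x$. Taking $x<0$ gives an unconditioned draw. A policy may know the numerical parameters, the feature law and the floor. It can access $(\mathcal F,\xi)$ only through queries.

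Two assumptions hold throughout.

**Assumption 1 (Bounded likelihood ratios).** $\|\log(f/g)\|_\infty\le\tau$ for all $f,g\in\mathcal F$.

**Assumption 2 (Dimension).** For some $d\ge1$ and every $f\in\mathcal F$,

$$
\xi\{g:\|\log(g/f)\|_\infty\le1/T\}\ge e^{-d}.
$$

A uniform prior on at most $e^d$ tasks satisfies Assumption 2. If log-densities are Lipschitz in a parameter ranging over a cube in $\mathbb R^n$, and the prior density is bounded below, then $d=O(n\log T)$ suffices.

## 3 Methodology

There are two obstacles to using such a model under censoring.

*Obstacle 1: Imputations reinforce errors.* A wrong task that dominates the posterior supplies the next imputed demand, which then counts as evidence in its favor.

*Obstacle 2: Stockouts cannot be discarded.* A prompt containing only uncensored demands favors tasks with light upper tails.

### 3.1 Online algorithm: ICGPS via tail conditioning

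The following is Algorithm 2 of Mukherjee et al. (2026), adapted to features.

**Algorithm 1.** In period $t$:

1. Observe $Z_t$ and start with an empty prompt $w$.
2. For $s=1,\dots,t-1$, set $\widetilde D_s=D_s$ if $C_s=1$. Otherwise obtain $\widetilde D_s$ from the query $(w,Z_s,X_s)$. In either case append $(Z_s,\widetilde D_s)$ to $w$.
3. Generate $T$ further demands at feature $Z_t$, appending each one to the prompt.
4. Order the larger of $\underline x(Z_t)$ and the left empirical $\gamma$-quantile of those $T$ demands.

It uses at most $2T^2$ queries. Our analysis also covers the *cached* version, which keeps the completed history and extends it by one pair per period.

### 3.2 The imputation ratio

Draw a demand from $f$, censor it at $x$, and complete it using $q$. The resulting law has density

$$
(f\triangleright_x q)(y)=f(y)\,\mathbf 1\{y\le x\}+\frac{\bar F(x)}{\bar Q(x)}\,q(y)\,\mathbf 1\{y>x\},
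$$

with the second term omitted if $\bar F(x)=0$. Let $I(f,g)$ be the KL divergence between the laws of the censored observation under $f$ and $g$ when the order is $\underline x(Z)$.

**Definition 1 (Imputation ratio).** The ratio $\kappa\in[0,\infty]$ is the least constant such that

$$
\mathrm{KL}(f\triangleright_x q_\mu\,\|\,f)\le\kappa\int I(f,g)\,d\mu(g)\tag{1}
$$

for all $f\in\mathcal F$, all probability measures $\mu$ on $\mathcal F$, and all order rules $x(\cdot)\ge\underline x(\cdot)$.

The left side measures the distortion introduced by imputation. The integral measures the evidence that sales provide against the tasks doing the imputing. The ratio is close to the odds of the KL version of the classical fraction of missing information,

$$
\rho=\sup_{f,g:\ \mathrm{KL}(f\|g)>0}\Big(1-\frac{I(f,g)}{\mathrm{KL}(f\|g)}\Big).
$$

**Lemma 1 (Relation to missing information).**

$$
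e^{-2\tau}\frac{\rho}{1-\rho}\le\kappa\le e^{3\tau}\frac{\rho}{1-\rho}.
$$

*Proof.* Fix a feature and an order $x$, and let a superscript $>$ denote conditioning on $(x,B]$. The left side of (1) is $\bar F(x)\,\mathrm{KL}(q_\mu^>\|f^>)$. The law $q_\mu^>$ mixes the laws $g^>$ with weights at most $e^\tau d\mu(g)$. By convexity and Lemma 2(i) in the appendix,

$$
\bar F(x)\,\mathrm{KL}(q_\mu^>\|f^>)\le e^{3\tau}\int\bar F(x)\,\mathrm{KL}(f^>\|g^>)\,d\mu(g).
$$

By the chain rule, the integrand is the divergence lost through censoring at $x$. This loss is largest at the floor, where its average over features is $\mathrm{KL}(f\|g)-I(f,g)$. The upper bound follows. For the lower bound, take $\mu=\delta_g$ and $x=\underline x$, and apply Lemma 2(i) in the other direction. ∎

**Example (Weibull demand).** Let demand be capped at $B$, with $\bar F(y\mid z)=\exp(-\theta_f(z)y^a)$ for $y<B$. Allow any class of rate functions with $\theta_0\le\theta_f\le R\theta_0$, where $\theta_0$ is a bounded positive function and $1\le R\le2$. Take as floor the $\gamma$-quantile under $R\theta_0$, assumed to be below $B$.

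Put $\phi(r)=r-1-\log r$ and $r=\theta_g/\theta_f$. At each feature, the observed divergence at the floor is $F(\underline x)\phi(r)\ge[1-(1-\gamma)^{1/R}]\phi(r)$. For orders above the floor,

$$
\mathrm{KL}(g^>\|f^>)\le\phi(1/r)\le R\phi(r),\qquad \bar F\bar G/\bar Q_\mu\le(1-\gamma)^{2/R-1}.
$$

Convexity of KL gives

$$
\kappa\le\frac{R(1-\gamma)^{2/R-1}}{1-(1-\gamma)^{1/R}}.
$$

This is below $0.89$ for $\gamma=0.9$ and $R=1.5$. As $R\to1$ it tends to $(1-\gamma)/\gamma$, which is below $1$ exactly when the service level exceeds $1/2$.

### 3.3 Theoretical analysis

#### 3.3.1 Below the threshold

**Theorem 1 (Regret of tail conditioning).** Suppose $\kappa<1$, and put

$$
\Lambda=\frac{(1+\tau)\,d\log(eT)}{(1-\kappa)^3}.
$$

There is an absolute constant $K$ such that, for every $f\in\mathcal F$, Algorithm 1 and its cached version satisfy

$$
\mathrm{Reg}_T(f)\le K(h+b)B\sqrt{\Lambda T}.
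$$

If $F(y'\mid z)-F(y\mid z)\ge m(y'-y)$ for some $m>0$, all $z$ and all $0\le y<y'\le B$, then also $\mathrm{Reg}_T(f)\le K(h+b)\Lambda/m$.

**Proof Sketch.** We track the log marginal likelihood of the completed prompt relative to $f$. It is never below $-(d+1)$. Its growth over a window is at most that of a task drawn from the posterior at the *end* of the window. Such a task gains at most the distortion caused by imputation and loses at least its observed divergence. When we average over sliding windows, each posterior appears once as the source of imputations and once as the task being charged. The net coefficient is close to $\kappa-1<0$, which bounds the total divergence. Appendix A.2 gives the full proof.

**Remark 1 (Interpretation of Theorem 1).** The theorem makes no comparison between the completions and the true posterior. Since it holds for each task, it also holds under any true prior on $\mathcal F$.

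**Remark 2 (The threshold in a conjugate model).** The value $1/2$ is visible in the uncapped Gamma–Weibull benchmark of Mukherjee et al. (2026). Transform demand to be exponential, and let the prior have shape $a_0>2$. Fix a history that begins with a stockout, and let $\hat m_s$ be the predictive mean after $s$ completed demands. Conjugacy gives

$$
\mathbb E[\hat m_s\mid\hat m_{s-1}]=\Big(1-\frac{C_s}{a_0+s-1}\Big)\hat m_{s-1}+\text{a term fixed by the history}.
$$

Suppose a limiting fraction $\gamma$ of periods is uncensored. Then the first imputation alone leaves variance $t^{-2\gamma+o(1)}$ in $\hat m_t$. For $\gamma<1/2$, this dominates the usual order $1/t$.

#### 3.3.2 Above the threshold

**Theorem 2 (Lower bound for all query-efficient policies).** Fix $\gamma\in(0,1)$ and $\kappa_0>1$. There are constants $c,K>0$, depending only on these two numbers, such that the following holds whenever $T\ge2$ and $K\log T\le d\le cT$.

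For every policy that makes at most $e^{cd}$ queries, there is a model with six demand values, dimension $d$, $\tau\le\min\{1,K(d/T)^{1/3}\}$ and $\kappa\le\kappa_0$, on which

$$
\int\mathrm{Reg}_T(f)\,d\xi(f)\ge c\,(h+b)B\,d^{1/3}T^{2/3}.
$$

This remains true if each query also returns the six predictive probabilities, with errors of at most $e^{-cd}$ that are fixed together with the model.

**Proof Sketch.** A task carries two random signs at each feature. The first affects low demand and determines the optimal order. The second affects only the tail. When the tail carries more information, one fixed law beats the true task's expected log-likelihood on *every* token the policy could write. A population of decoy tasks close to that law also covers the fluctuations of the log-likelihood. The true task therefore has negligible posterior mass on every prompt submitted, until the policy has paid to observe many tails. Appendix A.3 gives the full proof.

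**Remark 3 (Interpretation of Theorem 2).** The model has no training error and the prior is correct. The loss comes entirely from the restriction to complete demands in prompts. When $d=o(T)$, the hard models have $\tau\to0$. By Lemma 1, the threshold in that regime is $\rho=1/2$.

#### 3.3.3 Final regret rates

The next two baselines follow from standard arguments, given in Appendix A.4.

**Proposition 1 (Baselines).** Let $d\le T$, with no restriction on $\kappa$. Each of the following bounds is attainable for every $f\in\mathcal F$ with $T^2$ queries.

- (a) Regret $O((h+b)B\,d^{1/3}T^{2/3})$, by ordering $B$ during an initial phase.
- (b) Regret $O((h+b)B\sqrt{dT})$, if a query may instead sample the exact posterior predictive law given the censored history.

**Corollary 1 (Sharp threshold).** Fix $h,b,B$ and $\kappa_0\in[0,\infty)\setminus\{1\}$. For suitable $c,K>0$, let $K\log T\le d\le cT$, and allow any query budget between $2T^2$ and $e^{cd}$. Over models of dimension $d$ with $\tau\le1$ and $\kappa\le\kappa_0$, the minimax Bayesian regret is

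$$
\widetilde\Theta(\sqrt{dT})\quad\text{if }\kappa_0<1,\qquad\qquad\Theta(d^{1/3}T^{2/3})\quad\text{if }\kappa_0>1.
$$

*Proof.* After Theorems 1 and 2 and Proposition 1(a), only the standard bound $\Omega(\sqrt{dT})$ remains. Take $\lfloor d\rfloor$ equally likely features, floor $0$, and demand in $\{0,B\}$. Let $\mathbb P(D=0\mid z)=\gamma\pm c'\sqrt{d/T}$, with independent uniform signs and $c'$ small. Here $\kappa=0$.

Flipping one sign changes the law of all the data by KL divergence $O(c'^2)$. By Pinsker's inequality, each order is on the wrong side of $B/2$ with probability bounded below, even if the model is known. Each such error costs $\Omega(\sqrt{d/T})$. ∎

## 4 Conclusion

Plain tail conditioning attains the optimal regret rate, up to logarithms, whenever $\kappa<1$. No query-efficient method extends that guarantee to any bound on $\kappa$ above $1$. There, occasional maximal orders give the optimal worst-case rate, and a model that accepts censored prompts is polynomially better.

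The boundary case $\kappa=1$ remains open. The upper bound assumes an exactly Bayesian model and i.i.d. features. The lower bound is a worst-case, black-box statement, so particular models with $\kappa>1$ can still be easy.

## A Theoretical Proofs

### A.1 Standard Lemmas

We use the inequalities of Pinsker and Hoeffding, the chain rule and data processing for KL, and the following facts.

- **Donsker–Varadhan.** $\int V\,d\mu\le\mathrm{KL}(\mu\|\xi)+\log\int e^V\,d\xi$.
- **DKW** (Massart, 1990). The empirical CDF of $n$ i.i.d. draws from $G$ satisfies $\mathbb P(\|\widehat G-G\|_\infty>u)\le2e^{-2nu^2}$. Hence $\mathbb E\|\widehat G-G\|_\infty^2\le1/n$.
- **VC bound** (Vershynin, 2018, Theorem 8.3.23). For $N$ i.i.d. points in $\mathbb R^n$, the expected supremum over halfspaces of the absolute difference between frequency and probability is $O(\sqrt{n/N})$.

Under a CDF $F$ with left $\gamma$-quantile $x^\star$, the excess expected loss of an order $x$ is

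$$
(h+b)\int_{x^\star}^x(F(y)-\gamma)\,dy.\tag{2}
$$

Suppose $x$ is the left $\gamma$-quantile of a CDF $\widehat G$, so that $\widehat G(x^-)\le\gamma\le\widehat G(x)$. Put $u=\max\{|F-\widehat G|(x^-),\,|F-\widehat G|(x)\}$. Then $|F-\gamma|\le u$ strictly between $x$ and $x^\star$, so

$$
\text{excess loss}\le(h+b)\,u\,|x-x^\star|.\tag{3}
$$

Here $|x-x^\star|\le B$. Under the slope condition of Theorem 1, also $|x-x^\star|\le u/m$.

**Lemma 2 (Bounded log-likelihood ratios).** Suppose $P$ and $Q$ are equivalent and $L=\log(dP/dQ)$ satisfies $|L|\le2\tau$. Then:

- (i) $\mathrm{KL}(P\|Q)\le e^{2\tau}\mathrm{KL}(Q\|P)$.
- (ii) If $2\tau|\lambda|\le1$, then $\log\mathbb E_Pe^{\lambda L}\le(\lambda+2(1+\tau)\lambda^2)\,\mathrm{KL}(P\|Q)$.

*Proof.* For (i), put $r=dP/dQ$. The two divergences are the $Q$-means of $r\log r-r+1$ and $r-1-\log r$. Both functions vanish at $1$ together with their first derivatives. Their second derivatives have ratio $r\le e^{2\tau}$.

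For (ii), the elementary inequality $L^2\le(2+|L|)(e^{-L}-1+L)$ gives $\mathbb E_PL^2\le2(1+\tau)\mathrm{KL}(P\|Q)$. Now use $e^v\le1+v+v^2$ for $|v|\le1$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Supporting lemma

**Lemma 3 (Stability of self-imputation).** Let the true task be $f$, and let any policy place orders $X_s\ge\underline x(Z_s)$. Extend a single completed prompt after each period, by the rule in Step 2. Orders may depend on its earlier entries. Let $\mu_t$ be the posterior for its first $t$ entries, and put $i_t=\mathbb E\int I(f,g)\,d\mu_t(g)$. If $\kappa<1$, then $\sum_{t=0}^Ti_t=O(\Lambda)$.

*Proof.* **Step 1: The law of a completed entry.** Let $\mathbb E_s$ condition on everything before period $s$ and on the policy's random seed for that period. Then $X_s=x_s(Z_s)$ for a fixed rule $x_s$. The entry $Y_s=(Z_s,\widetilde D_s)$ has demand law $\tilde f_s=f\triangleright_{x_s}q_{\mu_{s-1}}$. Define

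$$
J_s=\mathrm{KL}(\tilde f_s\|f),\qquad\Gamma_s=\mathrm{KL}(\tilde f_s\|q_{\mu_{s-1}}).
$$

Assumption 1 gives $|\log(\tilde f_s/g)|\le2\tau$ for all $g\in\mathcal F$, as well as $J_s\le2\tau$ and $\Gamma_s\le\tau$. The laws $\tilde f_s$ and $f$ agree after censoring at the floor. Data processing and (1) therefore give

$$
\mathrm{KL}(\tilde f_s\|g)\ge I(f,g),\qquad\mathbb EJ_s\le\kappa\,i_{s-1}.\tag{4}
$$

**Step 2: The marginal likelihood.** Put $L_t(g)=\prod_{s\le t}(g/f)(Y_s)$ and $W_t=\int L_t\,d\xi$. By Assumption 2, $W_t\ge e^{-d-1}L_t(g)$ for every $g\in\mathcal F$ and $t\le T$. Thus

$$
\log W_t\ge-(d+1),\qquad\mathrm{KL}(\mu_t\|\xi)\le d+1.\tag{5}
$$

Since $W_s/W_{s-1}=(q_{\mu_{s-1}}/f)(Y_s)$,

$$
\mathbb E_s\log(W_s/W_{s-1})=J_s-\Gamma_s.\tag{6}
$$

**Step 3: An inequality for each window.** Set $\alpha=(1-\kappa)/4$ and $\eta=\alpha/(4(1+\tau))$. Write $(g/f)^\eta=(\tilde f_s/g)^{-\eta}(\tilde f_s/f)^\eta$. Cauchy–Schwarz, Lemma 2(ii) with $\lambda=\mp2\eta$, and (4) give

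$$
\log\mathbb E_s(g/f)^\eta(Y_s)\le\eta\big[(1+\alpha)J_s-(1-\alpha)I(f,g)\big].
$$

Fix $0\le r<t\le T$ and define

$$
V(g)=\sum_{s=r+1}^t\Big[\log\frac gf(Y_s)+(1-\alpha)I(f,g)-(1+\alpha)J_s\Big].
$$

Iterated conditioning shows that $\mathbb Ee^{\eta V(g)}\le1$ for each $g$. Donsker–Varadhan, Jensen's inequality and (5) then give

$$
\mathbb E\int V\,d\mu_t\le A:=(d+1)/\eta.
$$

Bayes' rule also gives

$$
\int\sum_{s=r+1}^t\log\frac gf(Y_s)\,d\mu_t(g)=\log\frac{W_t}{W_r}+\mathrm{KL}(\mu_t\|\mu_r)\ge\log\frac{W_t}{W_r}.
$$

Combine the last two displays with (6). With $\psi_s=\mathbb E[\Gamma_s+\alpha J_s]\in[0,3\tau]$, the result is

$$
(1-\alpha)(t-r)\,i_t\le A+\sum_{s=r+1}^t\psi_s.\tag{7}
$$

**Step 4: Averaging the windows.** Choose $t-r=\lceil\alpha t\rceil$, divide (7) by this length, and sum over $1\le t\le T$. A given $\psi_s$ occurs only when $s\le t<s/(1-\alpha)$. There are at most $1+\alpha s/(1-\alpha)$ such values of $t$, each with weight at most $1/(\alpha s)$. Its total weight is therefore at most $1/(1-\alpha)+1/(\alpha s)$. Hence

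$$
(1-\alpha)\sum_{t=1}^Ti_t\le\frac{(A+3\tau)\log(eT)}{\alpha}+\frac1{1-\alpha}\sum_{s=1}^T\psi_s.
$$

Put $S=\sum_{t=0}^Ti_t$. By (4), (5) and (6),

$$
\sum_{s=1}^T\psi_s=(1+\alpha)\sum_{s=1}^T\mathbb EJ_s-\mathbb E\log W_T\le(1+\alpha)\kappa S+d+1.
$$

Since $i_0\le\tau$, we obtain

$$
\big[(1-\alpha)^2-(1+\alpha)\kappa\big]S\le\tau+d+1+\frac{(A+3\tau)\log(eT)}{\alpha}.
$$

The bracket is at least $1-\kappa-3\alpha=\alpha$. Substituting $A$ proves the lemma. ∎

#### A.2.2 Proof of the theorem

Lemma 3 applies directly to the cached version. For Algorithm 1, apply it to an auxiliary cached completion that uses independent randomness and does not affect the orders. Given the observed history, this completion has the same law as the one regenerated in Step 2.

Step 3 is equivalent in law to drawing $g\sim\mu_{t-1}$ and then $T$ i.i.d. demands from $g(\cdot\mid Z_t)$. The task $g$ is independent of $Z_t$.

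Put $\tilde f=f\triangleright_{\underline x}g$. Then $\mathrm{KL}(\tilde f\|g)=I(f,g)$, and (1) gives $\mathrm{KL}(\tilde f\|f)\le\kappa I(f,g)$. By the triangle inequality and Pinsker's inequality,

$$
\mathbb E_Z\,\mathrm{TV}\big(f(\cdot\mid Z),g(\cdot\mid Z)\big)^2\le(1+\kappa)I(f,g).
$$

Let $u_t$ be the uniform distance between the generated empirical CDF and $F(\cdot\mid Z_t)$. With DKW, we get $\mathbb Eu_t^2\le4i_{t-1}+2/T$. Thus $\sum_t\mathbb Eu_t^2=O(\Lambda)$.

Raising an order to the floor moves it toward $x_f(Z_t)$, so it cannot increase the expected loss. By (3), the excess loss in period $t$ is at most $(h+b)Bu_t$. Under the slope condition it is at most $(h+b)u_t^2/m$. Summing over $t$, with Cauchy–Schwarz in the first case, proves both bounds. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Construction

Rescale so that $h+b=1$ and $B=5$. All implicit constants depend only on $\gamma$ and $\kappa_0$. Put $\varepsilon=(d/T)^{1/3}$. By the choice of $c$ and $K$, we may assume that $\varepsilon$ is small and that $d$ and $T$ are large.

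Choose $\beta>0$ with $1<\beta^2(1-\gamma)/\gamma<\kappa_0$. Then choose $\delta>0$ so small that the masses

$$
m_0=\gamma-\delta,\qquad m_1=2\delta,\qquad m_2=1-\gamma-\delta
$$

are positive and satisfy

$$
\omega:=\beta^2m_2-(m_0+m_1)>0,\qquad\frac{m_1+(1+\delta)\beta^2m_2}{m_0}<\kappa_0.\tag{8}
$$

**Demand laws.** On $\{0,\dots,5\}$, let $P_0(2j)=P_0(2j+1)=m_j/2$. For $\sigma\in\{\pm1\}^2$, define

$$
\frac{P_\sigma(y)}{P_0(y)}=\begin{cases}1+(-1)^y\varepsilon\sigma_1,&y\le3,\\1+(-1)^y\beta\varepsilon\sigma_2,&y\ge4,\end{cases}
\qquad
\frac{P_*(y)}{P_0(y)}=\begin{cases}1+\varepsilon^2(\omega+1)/2,&y\le3,\\1+\varepsilon^2(\omega-\beta^2)/2,&y\ge4.\end{cases}
$$

The definition of $\omega$ makes $P_*$ a probability law. The CDF of $P_\sigma$ equals $\gamma-\delta$, $\gamma+\delta\varepsilon\sigma_1$ and $\gamma+\delta$ at the points $1$, $2$ and $3$. So the optimal order is $2$ if $\sigma_1=1$, and $3$ otherwise. Under $P_*$ it is $2$. We take $\underline x=2$.

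**The key inequality.** The function $\sigma\mapsto\log(P_\sigma(y)/P_*(y))$ depends on only one sign. It therefore extends to an affine function $\lambda_y$ on $[-1,1]^2$, by the identity

$$
\log(1\pm v)=\tfrac12\log(1-v^2)\pm\operatorname{artanh}v.
$$

Let $u\in U:=[-\varepsilon,\varepsilon]\times\{0\}$. Up to errors $O(\varepsilon^4)$,

$$
\lambda_y(u)\le\begin{cases}-\varepsilon^2/2+\varepsilon^2-\varepsilon^2(\omega+1)/2,&y\le3,\\-\beta^2\varepsilon^2/2-\varepsilon^2(\omega-\beta^2)/2,&y\ge4.\end{cases}
$$

Both lines equal $-\omega\varepsilon^2/2$. Likewise, $\lambda_y(0)\ge-(2+\omega)\varepsilon^2$. With $p=\omega/(4(2+\omega))<1/4$, we obtain

$$
\lambda_y(u)\le-\omega\varepsilon^2/4\le p\,\lambda_y(0)\qquad\text{for all }y\text{ and all }u\in U.\tag{9}
$$

**The model.** Features are uniform on $\{1,\dots,M\}$, where $M=T^3$. Let $N=\lfloor e^d/2\rfloor$. Draw the following $2N$ tasks independently, with independent choices at different features.

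- Each of $N$ *dense tasks* uses $P_{\sigma(z)}$ at feature $z$, with $\sigma(z)$ uniform on $\{\pm1\}^2$.
- Each of $N$ *decoys* uses $P_*$ with probability $1-p$, and each $P_\sigma$ with probability $p/4$.

Write $\mathsf S$ for the law of a decoy. The prior is uniform on the $2N$ tasks. Assumption 2 holds, and $\tau=O(\varepsilon)$.

Put $\zeta=e^{-cd}$. For each pair $(w,z)$, draw once an independent uniform vector in $[-\zeta,\zeta]^6$. Add it to the predictive probabilities whenever that pair is queried.

#### A.3.2 Supporting lemmas

**Lemma 4 (The ratio of the model).** With probability at least $0.95$, we have $\kappa\le\kappa_0$.

*Proof.* Label $P_\sigma$ by $\sigma$ and $P_*$ by $(0,0)$. For two tasks $f,g$ with distinct indices, let $A_j$ be the squared difference between the $j$th coordinates of their labels, averaged over features. Then $\mathbb EA_1=\mathbb EA_2\ge2p$.

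There are at most $e^{2d}$ pairs, and $M=T^3$. Hoeffding's inequality and a union bound show that, with probability at least $0.95$, all pairs satisfy $A_1\ge p$ and $A_2\le(1+\delta)A_1$.

A second-order expansion of KL gives

$$
\mathrm{KL}(f\|g)=\frac{\varepsilon^2}2\big[(m_0+m_1)A_1+\beta^2m_2A_2\big]+O(\varepsilon^3),\qquad I(f,g)\ge\frac{\varepsilon^2}2m_0A_1-O(\varepsilon^3).
$$

The second estimate keeps only the terms for demands $0$ and $1$. Hence $\rho/(1-\rho)$ exceeds the fraction in (8) by at most $O(\varepsilon)$. Lemma 1 completes the proof. ∎

For a prompt $w$, write $\mathcal L_w(g)=\sum_{(z,y)\in w}\log\big(g(y\mid z)/P_*(y)\big)$.

**Lemma 5 (Decoys match the true task on any prompt).** There is a constant $K_1$ with the following property. Let $k\ge1$. Let $f$ be a dense task whose $2M$ signs are independent, with means $\bar\sigma$ satisfying

$$
\max_z|\bar\sigma_1(z)|\le\varepsilon,\qquad\sum_z\bar\sigma_2(z)^2\le\beta^2k.\tag{10}
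$$

Then, for every prompt $w$, there is a number $\theta$ such that

$$
\mathbb P(\mathcal L_w(f)>\theta)\le e^{-k},\qquad\mathsf S\{g:\mathcal L_w(g)\ge\theta\}\ge e^{-K_1k}.
$$

*Proof.* Let $l_z$ be the sum of the functions $\lambda_y$ over the entries of $w$ with feature $z$. It is affine, say $l_z(u)=l_z(0)+v_z\cdot u$, and $\mathcal L_w(f)=\sum_zl_z(\sigma(z))$.

**Step 1: Bounding the true task's score.** Let $\theta$ be the largest number for which $E=\{\mathcal L_w(f)\ge\theta\}$ has probability at least $e^{-k}$. The score takes finitely many values, so the first claim holds. Put $\hat\sigma=\mathbb E[\sigma\mid E]$. Since each $l_z$ is affine,

$$
\theta\le\sum_zl_z(\hat\sigma(z)).\tag{11}
$$

We now use the argument behind the level-one inequality of Boolean analysis. For $a=\hat\sigma-\bar\sigma\in\mathbb R^{2M}$, Jensen's inequality and Hoeffding's lemma give

$$
\|a\|^2\le\log\mathbb E\big[e^{a\cdot(\sigma-\bar\sigma)}\mid E\big]\le k+\|a\|^2/2.
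$$

Thus $\|a\|^2\le2k$. Set $u(z)=(\bar\sigma_1(z),0)\in U$ and $\Delta_z=\hat\sigma(z)-u(z)$. By (10),

$$
\sum_z\|\Delta_z\|^2\le(4+2\beta^2)k.\tag{12}
$$

**Step 2: Tilting the decoy law.** Call $z$ *heavy* if $\|\Delta_z\|>p/4$. By (12), there are $O(k)$ heavy features. Define a product law $\mathsf S'$ as follows.

At a heavy feature, use $P_s$ for a sign vector $s$ that maximizes $l_z$. Its score is at least $l_z(\hat\sigma(z))$.

At any other feature, use $P_*$ with probability $1-p$, and use $P_s$ with probability $(p+s\cdot\Delta_z)/4\ge p/8$ for each $s\in\{\pm1\}^2$. By (9), the mean score there is

$$
p\,l_z(0)+v_z\cdot\Delta_z\ge l_z(u(z))+v_z\cdot\Delta_z=l_z(\hat\sigma(z)).
$$

Together with (11), this gives $\mathbb E_{\mathsf S'}\mathcal L_w\ge\theta$.

**Step 3: From the mean to a probability.** Under $\mathsf S'$, the centered score $Y$ is a sum of independent centered variables $Y_z$. Each $Y_z$ takes each of its values with probability at least $p/8$. Hence $\mathbb EY_z^4\le(8/p)(\mathbb EY_z^2)^2$. Expanding the fourth power and using $8/p\ge3$ gives the same inequality for $Y$.

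Hölder's inequality now yields $(\mathbb E|Y|)^2\ge(p/8)\mathbb EY^2$. Also,

$$
(\mathbb E|Y|)^2=4(\mathbb EY_+)^2\le4\,\mathbb EY^2\cdot\mathsf S'(Y\ge0).
$$

Therefore $\mathsf S'(\mathcal L_w\ge\theta)\ge p/32$. This is also true when $Y\equiv0$.

**Step 4: Removing the tilt.** In $\mathbb E_{\mathsf S}(d\mathsf S'/d\mathsf S)^2$, a heavy feature contributes the factor $4/p$. Any other feature contributes $1+\|\Delta_z\|^2/p$. By (12), the product is $e^{O(k)}$. Cauchy–Schwarz gives

$$
\mathsf S(\mathcal L_w\ge\theta)\ge(p/32)^2e^{-O(k)}\ge e^{-K_1k}.\qquad∎
$$

From now on, let $k=(\log N)/(4K_1)$. Then $k=\Theta(d)$ and $e^{-K_1k}=N^{-1/4}$.

**Lemma 6 (One set of decoys suffices).** With probability at least $0.95$, the following holds simultaneously for all $w$ and $\theta$. If $\mathsf S(\mathcal L_w\ge\theta)\ge N^{-1/4}$, then at least $N^{3/4}/2$ of the sampled decoys satisfy $\mathcal L_w\ge\theta$.

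*Proof.* These sets are halfspaces in the vector $(\log g(y\mid z))_{z,y}\in\mathbb R^{6M}$. By the VC bound and Markov's inequality, some frequency deviates by more than $N^{-1/4}/2$ with probability $O(\sqrt M\,N^{-1/4})$. This is below $0.05$ because $d\ge K\log T$. ∎

#### A.3.3 Proof of the theorem

Let the true task $f$ be the first dense task, with signs $\sigma$. Condition on all the other tasks, and suppose the conclusion of Lemma 6 holds. Condition also on the feature sequence, and suppose its entries are distinct. The latter event has probability at least $1-T^2/M\ge0.95$. Under this conditioning, $\sigma$ is still uniform.

Consider a *reduced experiment* in which demand still comes from $f$, but queries are answered with $f$ deleted from the prior. Call an order *expensive* if it is at least $4$. Let the *cutoff* be the moment when the policy places expensive order number $\lfloor k/\varepsilon^2\rfloor+1$, or the end of the horizon if it never does.

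**Step 1: What the policy knows.** In the reduced experiment, replies to queries carry no further information about $\sigma$. Each past period contributes one likelihood factor, at its own feature.

If the order is below $4$, the observation does not separate demands $4$ and $5$. Its likelihood is proportional to $1+\varepsilon'\sigma_1(Z_t)$ for some $|\varepsilon'|\le\varepsilon$. If the order is expensive, the observation identifies demand. Its likelihood is proportional to $1\pm\varepsilon\sigma_1(Z_t)$ or to $1\pm\beta\varepsilon\sigma_2(Z_t)$.

Thus, at any query before the cutoff, the signs are independent given everything the policy has seen, and their conditional means satisfy (10).

**Step 2: Deleting the true task is not noticed.** Apply Lemma 5 conditionally to the prompt $w$ of such a query. By Lemma 6, with probability at least $1-e^{-k}$, at least $N^{3/4}/2$ decoys have likelihood no smaller than that of $f$. In that event, the full model gives $f$ posterior mass at most $2N^{-3/4}$.

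The full and reduced predictive probabilities then differ by at most $2N^{-3/4}$. All six are bounded below by a constant, so the tail-conditioned draws differ by $O(N^{-3/4})$ in total variation. For a new pair $(w,z)$, the noisy probability vectors differ by $O(N^{-3/4}/\zeta)$ in total variation. For a repeated pair, both experiments repeat their earlier vector.

Coupling the replies one at a time, the two experiments agree up to the cutoff except with probability

$$
e^{cd}\big(e^{-k}+O(N^{-3/4}e^{cd})\big)\le0.05,
$$

provided $c$ is small and $d$ is large.

**Step 3: Regret.** Call period $t$ a *mistake* if $X_t<5/2$ and $\sigma_1(Z_t)=-1$, or if $X_t\ge5/2$ and $\sigma_1(Z_t)=1$. By (2), a mistake has excess loss at least $\delta\varepsilon/2$, and an expensive order has excess loss at least $\delta$. Every order has nonnegative excess loss.

In the reduced experiment, $\sigma_1(Z_t)$ is a fresh uniform sign when $X_t$ is chosen. The number of mistakes is therefore binomial with parameters $T$ and $1/2$. It is at least $T/2$ with probability at least $1/2$.

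Suppose this happens and the coupling succeeds. Then the real experiment has either more than $k/\varepsilon^2$ expensive orders or at least $T/2$ mistakes. Its total excess loss is at least

$$
\min\{\delta k/\varepsilon^2,\ \delta\varepsilon T/4\}=\Omega(d^{1/3}T^{2/3}).
$$

Subtract the failure probabilities of Lemma 4, Lemma 6, distinctness and the coupling. With probability at least $0.3$, this loss is incurred and $\kappa\le\kappa_0$. Hence

$$
\mathbb E\big[\mathbf 1\{\kappa\le\kappa_0\}\,\mathrm{Reg}_T(f)\big]=\Omega(d^{1/3}T^{2/3}),
$$

where the expectation is over the model and its reply errors. By symmetry, the same bound holds for every dense task, and these tasks carry half of the prior. Some realization of the model and errors therefore has $\kappa\le\kappa_0$ and the claimed Bayesian regret. ∎

### A.4 Proof of Proposition 1

**(a)** Order $B$ in the first $n=\lceil d^{1/3}T^{2/3}\rceil$ periods, which reveals demand. Let $q_j$ be the predictive law after the first $j$ of these observations. The chain rule and Assumption 2 give $\sum_{j<n}\mathbb E\,\mathrm{KL}(f\|q_j)\le d+1$.

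In each later period, choose $j$ uniformly from $\{0,\dots,n-1\}$. Order the left empirical $\gamma$-quantile of $T$ independent draws from $q_j(\cdot\mid Z_t)$. By (3), Pinsker's inequality and DKW,

$$
\mathrm{Reg}_T(f)\le(h+b)B\Big(n+T\sqrt{\frac{d+1}{2n}}+\sqrt T\Big).
$$

**(b)** Order the left empirical $\gamma$-quantile of $T$ independent draws from the censored posterior predictive law. The observation determines both $\mathbf 1\{D_t<X_t\}$ and $\mathbf 1\{D_t\le X_t\}$. So the quantity $u$ in (3) is at most the DKW error plus the total variation distance between the true and predicted laws of that observation.

By the chain rule, the corresponding expected KL divergences sum to the divergence between the laws of the history under $f$ and under the mixture $\xi$. Assumption 2 bounds this by $d+1$. Pinsker's inequality and Cauchy–Schwarz give

$$
\mathrm{Reg}_T(f)\le(h+b)B\Big(\sqrt{T(d+1)/2}+\sqrt T\Big).\qquad∎
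$$
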